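# Spectral Gradient Pruning and the Limits of Additive Bounds for Predictive Graph Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network over exact subgraph features can be trained by searching a mining tree and discarding the subtrees in which every gradient is provably small. For a first layer of width $K$, the bound used by the Exact subgraph Isomorphism Network (EIN) is computed from $2K$ sums over the training graphs, and it can exceed the ideal bound by a factor $\sqrt K$. We ask how small this factor can be for a safe bound computed from $D$ sums. We propose a spectral rule with $O(K^2)$ sums and factor $O(K^{1/4})$, and prove that both exponents are optimal. For $D\ge K^3$, the best factor is $\Theta(1+K^{1/4}/\sqrt{\log D})$, so a constant factor requires $2^{\Omega(\sqrt K)}$ sums. For $D=O(K)$, the factor $\sqrt K$ cannot be improved in order. We also show that any improvement of the factor saves exponentially many tree nodes on some training set.

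## 1 Introduction

Predictive graph mining looks for a few subgraphs that explain the labels of a set of graphs. The candidates are too numerous to list, so they are explored in a tree such as that of gSpan (Yan and Han, 2002). An upper bound on the score of all descendants decides which subtrees can be skipped. For linear models the score is the absolute value of a scalar gradient, and the best possible bound is obtained from two sums over the graphs containing the current subgraph (Kudo et al., 2004; Saigo et al., 2009).

Kojima et al. (2025) extended this scheme to neural networks. In their model, EIN, each subgraph feeds $K$ units, and its score is the norm of a $K$-dimensional gradient. Their bound applies the scalar bound to each coordinate. It is *safe*, meaning that it never discards a subgraph that should be selected. It is also *additive*, meaning that it is a function of sums accumulated in one scan, as the gradient itself is. However, it is no longer the best possible bound.

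This raises a question that does not arise for linear models: **how many sums does accurate and safe pruning require for a layer of width $K$?** We measure accuracy by the worst-case ratio to the ideal bound, and obtain the following results.

- We propose a closed-form spectral rule that lowers the ratio from $\sqrt K$ to $O(K^{1/4})$. A block version interpolates between this rule and the EIN bound.
- We prove lower bounds for all additive rules with continuous statistics. They determine the optimal ratio up to constants for $D=O(K)$ and $D\ge K^3$, and up to logarithms for all $D\ge K^{3/2}$. In particular, polynomially many sums cannot improve the exponent $1/4$, and nearly $K^2$ sums are needed to reach it.
- We show that every gap in the ratio occurs in an actual EIN update, where it causes an exponential gap in the number of visited nodes.

## 2 Proposed Method: Spectral Gradient Pruning

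§2.1 defines additive rules. §2.2 constructs the new rules, and §2.3 analyzes their optimality. Throughout, $K\ge2$, $\|\cdot\|$ is the Euclidean or operator norm, and $\lesssim$ hides an absolute constant.

### 2.1 Problem Definition

Let $G_1,\dots,G_n$ be the training graphs, and let $\psi_H(G_i)\in\{0,1\}$ indicate that $H$ is a subgraph of $G_i$. EIN computes
$$h_i=\sum_H\beta_H\psi_H(G_i)+b\in\mathbb R^K,$$
applies the sigmoid $\sigma$ coordinatewise, and passes the result to a feed-forward network (FFN). Let $\delta_i\in\mathbb R^K$ be the derivative of the loss with respect to $h_i$, and let $S(H)=\{i:\psi_H(G_i)=1\}$ be the support of $H$. The gradient with respect to $\beta_H$ is $\sum_{i\in S(H)}\delta_i$.

Each step of iterative hard thresholding (IHT) searches for the subgraphs whose gradient norm exceeds a threshold $\zeta$. Below a node with support $S$, any subset of $S$ may occur as a support. The ideal bound given $S$ is therefore
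$$R(S)=\max_{T\subseteq S}\Big\|\sum_{i\in T}\delta_i\Big\|=\max_{\|w\|=1}\sum_{i\in S}\langle w,\delta_i\rangle_+ ,$$
where $t_+=\max\{t,0\}$.

**Definition 2.1.** An *additive rule with $D$ statistics* is a bound of the form
$$U(S)=F\Big(\sum_{i\in S}\phi(\delta_i)\Big),$$
where $\phi:\mathbb R^K\to\mathbb R^D$ is continuous and $F$ is arbitrary. Its *ratio* is the least $\alpha$ such that $R(S)\le U(S)\le\alpha R(S)$ for every finite family $(\delta_i)_{i\in S}$. We write $\alpha^*(K,D)$ for the infimum of the ratios of these rules.

The EIN bound is the following additive rule with $2K$ statistics:
$$\mathrm{UB}(S)=\Big(\sum_{k=1}^K\max\Big\{\sum_{i\in S}(\delta_{ik})_+,\ \sum_{i\in S}(-\delta_{ik})_+\Big\}^2\Big)^{1/2}.$$
Its ratio is exactly $\sqrt K$. Each maximum is at most $R(S)$, and all of them equal $R(S)=2^{K-1}$ when the $\delta_i$ are the $2^K$ sign vectors.

### 2.2 Pruning Rules

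In addition to the gradient, we accumulate one matrix:
$$g=\sum_{i\in S}\delta_i,\qquad M=\sum_{i\in S}\frac{\delta_i\delta_i^\top}{\|\delta_i\|},$$
where zero vectors contribute zero. The *spectral rule* is
$$U_{\rm sp}(S)=\tfrac12\Big(\|g\|+\sqrt{\operatorname{tr}(M)\,\|M\|}\Big).$$
It takes one scan of $S$ and the top eigenvalue of a $K\times K$ matrix.

The *block rule* of size $k\le K$ splits the coordinates into $\lceil K/k\rceil$ blocks of size at most $k$. It applies $U_{\rm sp}$ in each block and returns the Euclidean norm of the results. For $k=1$ it equals $\mathrm{UB}$.

**Theorem 2.1.** The spectral rule uses $K(K+3)/2$ statistics and has ratio at most $\frac12+(\pi K/2)^{1/4}$. The block rule uses at most $K(k+3)/2$ statistics and has ratio at most $\lceil K/k\rceil^{1/2}\big(\frac12+(\pi k/2)^{1/4}\big)$. Moreover,
$$\alpha^*(K,D)\lesssim\min\{K^{1/2},\,K^{3/4}D^{-1/4}\}\qquad(1\le D\le K^2).$$

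The proof is in Appendix A.

**Remark 2.1.** Replacing $\mathrm{UB}$ by $\min\{\mathrm{UB},U_{\rm sp}\}$ leaves every EIN iterate unchanged and never increases the number of visited nodes.

Beyond $K^2$ statistics, the ratio can still be reduced, but slowly.

**Theorem 2.2.** For $D\ge K^3$, we have $\alpha^*(K,D)\lesssim1+K^{1/4}/\sqrt{\log D}$.

The proof, in Appendix B, majorizes $|t|$ by a polynomial and compresses the resulting tensor features. This rule is of theoretical interest only, since its function $F$ maximizes over an exponentially large set.

### 2.3 Optimality Analysis

Our main result limits every choice of statistics.

**Theorem 2.3.** The following bounds hold.

- **(a)** $\alpha^*(K,D)\gtrsim K/\sqrt{K+D}$ for all $D\ge1$.
- **(b)** $\alpha^*(K,D)\gtrsim K^{1/4}/\sqrt{\log(2D)}$ for all $D\ge1$.
- **(c)** $\alpha^*(K,D)\gtrsim\min\{K^{3/8},\,K^{3/4}D^{-1/4}\}/\log^3K$ for $K\le D\le K^2$.

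The proof is in Appendix C. Part (a) is a volume argument. For (b) and (c), we take Gaussian gradients with a weak common component along a hidden direction. We then reproduce their statistics with another family whose subset sums are all short. In (b), a few strongly aligned gradients imitate many weakly aligned ones. In (c), the imitation is adapted to $\phi$ and reproduces only the part of the covariance that $\phi$ can observe.

**Corollary 2.1.** With $\tilde\Theta$ hiding powers of $\log K$, the optimal ratio is as follows.

| Number of statistics | $\alpha^*(K,D)$ |
|---|---|
| $D=O(K)$ | $\Theta(K^{1/2})$ |
| $K^{3/2}\le D\le K^2$ | $\tilde\Theta(K^{3/4}D^{-1/4})$ |
| $K^2\le D\le K^3$ | $\tilde\Theta(K^{1/4})$ |
| $D\ge K^3$ | $\Theta(1+K^{1/4}/\sqrt{\log D})$ |

For $K\ll D\ll K^{3/2}$, our bounds do not match. They differ by at most $K^{1/16}$ times logarithmic factors.

**Remark 2.2.** Suppose that a rule must have ratio $\alpha$ for all real feature values $\psi_i\ge0$, with $R=\max_{\|w\|=1}\sum_i\psi_i\langle w,\delta_i\rangle_+$ and statistics $\sum_i\psi_i\phi_i$. Then Theorem 2.3 holds even if the vectors $\phi_i\in\mathbb R^D$ are chosen freely after seeing all the $\delta_i$ (see Appendix C.1).

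## 3 Related Work

Additive bounds are standard in discriminative pattern mining (Morishita and Sese, 2000; Kudo et al., 2004; Saigo et al., 2009; Nakagawa et al., 2016). The ideal bound $R$ is a tight optimistic estimate in the sense of Grosskreutz et al. (2008). For vector-valued gradients, the closest work is Kojima et al. (2025), who prove safety but do not study the ratio. We know of no earlier additive pruning rule with ratio $o(\sqrt K)$, and of no lower bound for this class.

Computing $R(S)$ is the longest vector sum problem, which is NP-hard (see Shenmaier, 2020). Semidefinite programming approximates it within a constant factor (Nesterov, 1998), but this requires an optimization over the individual gradients at each node. Our lower bounds are unconditional and concern additive rules only. Krishnan et al. (2018) study randomized sketches of related operator norms. Their sketches are linear in the matrix entries, whereas our $\phi$ is nonlinear and may never fail. Dimension lower bounds for sum-pooled networks (Wagstaff et al., 2019; Syed et al., 2026) concern exact representation or universality, rather than approximation ratios.

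Several ingredients of our proofs come from elsewhere.

- Theorem 2.3(b) adapts the polynomial method for approximate rank (Razborov, 2003; Sherstov, 2011) to a multiplicative guarantee. It is related to moment matching for $|t|$ (Cai and Low, 2011).
- The compression in Theorem 2.2 follows Lee and Shraibman (2009).
- The factor $\sqrt{D/K}$ in the proof of Theorem 2.3(c) parallels the approximation numbers of Schatten classes found by Gordon et al. (1987). Their setting corresponds to statistics that are linear in $\delta_i\delta_i^\top$; the main work here is to handle arbitrary $\phi$.
- The iterated matrix Khintchine inequality goes back to Haagerup and Pisier (1993). Our conditioning on half of a Gaussian vector is in the spirit of the restrictions of Raz and Tal (2019).

## 4 Synthetic Examples

The examples in this section are analytic; we report no experiments. We count the tree nodes that have at least one edge, and impose no limit on the subgraph size.

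**Proposition 4.1.** Let $U$ be a safe additive rule whose ratio exceeds $a\ge1$. There is an $n$ such that, for every $m$, some training set of $n$ stars with $m+1$ edges and some EIN parameters have the following property. One IHT step with fixed step length visits at least $2^m-1$ nodes under $U$, and at most $m+n$ nodes under any rule of ratio at most $a$. One hidden layer in the FFN suffices.

The proof is in Appendix D. For a concrete instance, let the $\delta_i$ be the rows of a $K\times K$ Hadamard matrix and their negatives. Then $R=U_{\rm sp}=K$, while $\mathrm{UB}=K^{3/2}$. The construction therefore separates these two rules exponentially already for $K=2$ and $n=4$.

The architecture matters here. If the FFN is a single affine map to one logit, all $\delta_i$ lie in two opposite orthants. Let $g_+$ and $g_-$ be their sums in these orthants. Then $\mathrm{UB}^2\le\|g_+\|^2+\|g_-\|^2\le2R^2$, so the EIN bound is already within $\sqrt2$ of ideal for that architecture.

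## 5 Conclusions

We studied the accuracy of safe additive pruning for a neural layer of width $K$. The EIN bound is optimal in order among rules with $O(K)$ statistics. The spectral rule lowers the exponent of the ratio from $1/2$ to $1/4$ with a nearly minimal number of statistics, and any smaller exponent requires superpolynomially many. The range $K\ll D\ll K^{3/2}$ and the savings on real data remain open.

## Appendix A. Proof of Theorem 2.1

We identify a family of vectors with its counting measure. For a positive measure $\mu$ with finite first moment, define
$$R(\mu)=\max_{\|w\|=1}\int\langle w,v\rangle_+\,d\mu,\qquad A(\mu)=\max_{\|w\|=1}\int|\langle w,v\rangle|\,d\mu .$$
Then $R\le A\le2R$. Averaging $\int|\langle\xi,v\rangle|\,d\mu\le\|\xi\|A(\mu)$ over a standard Gaussian $\xi$ gives
$$\int\|v\|\,d\mu\le\sqrt{\pi K/2}\;A(\mu).\tag{1}$$

For a unit vector $w$, Cauchy–Schwarz gives $\sum_i|\langle w,\delta_i\rangle|\le(\operatorname{tr}M\cdot w^\top Mw)^{1/2}$. Since $t_+=(t+|t|)/2$, it follows that $R\le U_{\rm sp}$.

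Conversely, $w^\top Mw\le\sum_i|\langle w,\delta_i\rangle|$, so $\|M\|\le A$. By (1), $\operatorname{tr}M\le\sqrt{\pi K/2}\,A$. Together with $\|g\|\le R$ and $A\le2R$, this proves the ratio of the spectral rule.

The block rule is safe because squared norms add over blocks. Its ratio follows because the ideal bound of each block is at most $R$.

For $2K\le D\le K^2$, take $k=\lfloor D/(2K)\rfloor$. For $D<2K$, use the single statistic $\sum_i\|\delta_i\|$, which has ratio at most $\sqrt{2\pi K}$ by (1). ∎

## Appendix B. Proof of Theorem 2.2

We use V. Markov's coefficient inequality (see Natanson, 1964). If $p(t)=\sum_{\ell\le d}p_\ell t^\ell$, then
$$|p_\ell|\le\frac{d^\ell}{\ell!}\max_{|t|\le1}|p(t)|.\tag{2}$$

**A polynomial majorant.** Fix an integer $1\le d\le\sqrt K$. Put $a=K^{1/4}d^{-1/2}\ge1$ and $\epsilon=a/\sqrt K$, so that $ad=1/\epsilon$. Define a polynomial $q$ of degree $2d$ by
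$$q(\sin\theta)=\sum_{j=1}^d\frac{\sin^2(j\theta)}{j^2}.$$
Let $t=\sin\theta$ with $|\theta|\le\pi/2$. Then
$$q(t)\le\int_0^\infty\min\{\theta^2,x^{-2}\}\,dx=2|\theta|\le\pi|t|.$$
At least $\min\{d,\pi/(4|\theta|)\}$ indices satisfy $j|\theta|\le\pi/2$, and each contributes at least $4\theta^2/\pi^2$. Hence $\pi q(t)\ge\min\{dt^2,|t|\}$. Since $\epsilon+t^2/\epsilon\ge|t|$, the polynomial $p=\epsilon+\pi aq$ satisfies
$$|t|\le p(t)\le\epsilon+\pi^2a|t|\qquad(|t|\le1).\tag{3}$$

**Compression.** By (2), $\sum_\ell|p_\ell|\le\Gamma:=11ae^{2d}$. For unit vectors $w,v$, we can write $p(\langle w,v\rangle)=\langle x(w),y(v)\rangle$, where
$$x(w)=\big(\operatorname{sgn}(p_\ell)|p_\ell|^{1/2}w^{\otimes\ell}\big)_\ell,\qquad y(v)=\big(|p_\ell|^{1/2}v^{\otimes\ell}\big)_\ell$$
have squared norm at most $\Gamma$.

Let $\mathcal N$ be a $K^{-1/2}$-net of the unit sphere with $\log|\mathcal N|\lesssim K\log K$. The Johnson–Lindenstrauss lemma gives vectors $\tilde x(w),\tilde y(v)$, for $w,v\in\mathcal N$, that preserve these inner products to within $\epsilon$. Their dimension is
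$$O\big((\Gamma/\epsilon)^2\log|\mathcal N|\big)=O(e^{4d}K^2\log K).$$

Take a continuous partition of unity $(\chi_{v'})_{v'\in\mathcal N}$ on the sphere, with $\chi_{v'}$ supported within distance $2K^{-1/2}$ of $v'$. Set $\phi(v)=\sum_{v'}\chi_{v'}(v)\tilde y(v')$, and extend it by positive homogeneity. For $w\in\mathcal N$ and unit $v$, (3) gives
$$|\langle w,v\rangle|-3\epsilon\le\langle\tilde x(w),\phi(v)\rangle\le\pi^2a|\langle w,v\rangle|+22\epsilon .$$
With the additional statistic $m=\sum_i\|\delta_i\|$, define
$$U=\max_{w\in\mathcal N}\Big\langle\tilde x(w),\sum_i\phi(\delta_i)\Big\rangle+4\epsilon m .$$
Then $R\le A\le U\le\pi^2aA+26\epsilon m\lesssim aR$, by (1).

For $D\ge K^3$ and large $K$, the choice $d=\lfloor\min\{\sqrt K,\frac1{16}\log D\}\rfloor$ uses at most $D$ statistics and gives the claim. Bounded $K$ is covered by the single statistic $m$. ∎

## Appendix C. Proof of Theorem 2.3

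Fix an additive rule with $D$ statistics and ratio $\alpha$. Let $\gamma=N(0,I_K)$.

### C.1 Auxiliary Lemmas

**Lemma C.1.** There is a space $V$ of continuous, positively homogeneous functions on $\mathbb R^K$, with $\|\cdot\|\in V$ and $\dim V\le D+1$, such that $R(\mu)\le\alpha R(\nu)$ whenever the positive measures $\mu,\nu$ have the same integrals on $V$.

*Proof.* Put $\bar\phi=\phi-\phi(0)$. Let $V$ be spanned by $\|v\|$ and the coordinates of $\|v\|\bar\phi(v/\|v\|)$. By homogeneity, we may assume that $\mu$ and $\nu$ are supported on the unit sphere.

We may also assume that they have finite support. To see this, partition the sphere into small cells and apply Carathéodory's theorem in the closure of each cell. This preserves the integrals on $V$ and changes $R$ arbitrarily little.

Multiply the weights by $N$ and round down, obtaining multisets $X_N,Y_N$. The errors $e_N=\sum_{X_N}\bar\phi-\sum_{Y_N}\bar\phi$ are bounded in $N$. They lie in the additive group $E$ generated by $\{\bar\phi(v):\|v\|\le1\}$. This group is path-connected, and a path-connected subgroup of $\mathbb R^D$ is a linear subspace (Yamabe, 1950).

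The signed sums of $j$ generators form compact symmetric sets $E_j$ that cover $E$. By Baire's theorem, some $E_j$ has interior in $E$. Thus $E_{2j}$ is a neighborhood of zero, and some $E_{j'}$ contains every $e_N$.

We can therefore cancel $e_N$ by adding at most $j'$ vectors of norm at most one to the two multisets. After padding with zero vectors to equal cardinality, they have the same sum of $\phi$. Hence $R(X_N)\le\alpha R(Y_N)+O(1)$. Divide by $N$ and let $N\to\infty$. ∎

The rest of the proof uses only the conclusion of this lemma. To obtain Remark 2.2, let the $\delta_i$ form a net of the sphere admitting a partition of unity $\chi_i$ supported within distance $1/(2\sqrt{2\pi K})$ of $\delta_i$. Span $V$ by $\|\cdot\|$ and the homogeneous extensions of the coordinates of $\sum_i\chi_i\phi_i$. By (1), replacing a measure $\mu$ on the sphere by the weights $\psi_i=\int\chi_i\,d\mu$ changes $R$ by at most $R(\mu)/2$. The conclusion of the lemma then holds with $3\alpha$.

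Equip $V$ with the $L_2(\gamma)$ norm, and write $\|\cdot\|_2$ also for the dual norm on $V^*$. We regard measures as elements of $V^*$. Define the *cost* of $\lambda\in V^*$ by
$$c(\lambda)=\inf\{A(|\eta|):\ \eta\text{ is a signed measure that equals }\lambda\text{ on }V\}.$$
This is a seminorm. For a random functional, put $[\![\lambda]\!]=\mathbb E\,c(\lambda)$.

**Lemma C.2.** We have $c(\lambda)\le\|\lambda\|_2$. For every positive measure $\mu$, we have $R(\mu)\le\alpha\,c(\mu)$.

*Proof.* Represent $\lambda$ by $f\gamma$, where $f\in V$ and $\|f\|_2=\|\lambda\|_2$. Cauchy–Schwarz gives $A(|f|\gamma)\le\|f\|_2$.

If $\eta=\eta^+-\eta^-$ represents $\mu$, then $\mu+\eta^-$ and $\eta^+$ agree on $V$. By Lemma C.1, $R(\mu)\le R(\mu+\eta^-)\le\alpha R(\eta^+)\le\alpha A(|\eta|)$. ∎

**Coefficient bound.** By Hahn–Banach, (2) holds for polynomials with values in a seminormed space. If $p(z)=\sum_{\ell\le d}z^\ell p_\ell$ has random functionals as coefficients, this gives
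$$[\![p_\ell]\!]\le\frac{(2d)^\ell}{\ell!}\max_{|z|\le1/2}[\![p(z)]\!].\tag{4}$$

**Gaussian expansion.** For $\|C\|\le1$ and $|z|\le\frac12$, let
$$\mathcal G_z(C,u)=N(zCu,\ I-z^2CC^\top).$$
For a matrix $Y$, let $\lambda_Y(f)=\frac12\int\langle Y,vv^\top-I\rangle f(v)\,d\gamma$.

If $u\sim\gamma$ and $f\in L_2(\gamma)$, the Hermite expansion (Mehler's formula) gives
$$\int f\,d\mathcal G_z(C,u)=\sum_{\ell\ge0}z^\ell f_\ell(u).\tag{5}$$
The $f_\ell$ are orthogonal and satisfy $\sum_\ell\mathbb Ef_\ell^2\le\|f\|_2^2$. The first three are
$$f_0=\int f\,d\gamma,\qquad f_1=\int\langle Cu,v\rangle f(v)\,d\gamma,\qquad f_2=\lambda_{C(uu^\top-I)C^\top}(f).$$

From now on, $d=\lceil\log_2(D+3)\rceil$, and the *tail* of a series consists of its terms of degree above $d$. Summing over an orthonormal basis of $V$ shows that the tail of (5) satisfies
$$\mathbb E\|\mathrm{tail}\|_2^2\le(D+1)4^{-d}\le1.\tag{6}$$

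### C.2 Proof of (a)

For a continuous, positively homogeneous $h$, let
$$\rho(h)=\inf\Big\{\int g\,d\gamma:\ g\in V,\ g\ge h\Big\}.$$
This functional is finite and sublinear. By Hahn–Banach, for each $h$ there is a linear functional that is at most $\rho$ and equals $\rho$ at $h$. It is positive, hence a measure on the sphere, and it agrees with $\gamma$ on $V$. Lemma C.1 gives
$$\rho(|\langle y,\cdot\rangle|)\le2\alpha R(\gamma)\|y\|=\sqrt{2/\pi}\,\alpha\|y\|.$$
Thus $|\langle y,\cdot\rangle|$ has a majorant in $V$ with integral at most $\alpha\|y\|$.

Let $r$ be the least power of two with $rK\ge D+2$. Let $T$ be an $r\times K$ standard Gaussian matrix. Consider the convex body
$$\mathcal C=\Big\{g\in V:\ g\ge0,\ \int g\,d\gamma\le2\alpha r\sqrt K\Big\}.$$
With probability at least $1/2$, the row norms of $T$ sum to at most $2r\sqrt K$. In that event, some $g\in\mathcal C$ majorizes $v\mapsto\|Tv\|_1$. So does every element of $g+\mathcal C$, which occupies a fraction $2^{-\dim V}$ of $2\mathcal C$. By Fubini's theorem, there is one $h\in2\mathcal C$ with
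$$\Pr\big[\,\|Tv\|_1\le h(v)\text{ for all }v\,\big]\ge2^{-D-2}.$$

Let $s_1,\dots,s_r$ be the rows of a Hadamard matrix. The vectors $y_j=T^\top s_j/\sqrt r$ are independent standard Gaussians, and $\sqrt r\,|\langle y_j,v\rangle|\le\|Tv\|_1$. Hence the convex set
$$\Omega=\{y:\ \sqrt r\,|\langle y,v\rangle|\le h(v)\text{ for all }v\}$$
satisfies $\gamma(\Omega)^r\ge2^{-D-2}$, and so $\gamma(\Omega)\ge2^{-K}$.

The volume of $\Omega$ is therefore at least $(\pi/2)^{K/2}$, which is at least the volume of a ball of radius $\sqrt{K/(4e)}$. Urysohn's inequality states that balls minimize mean width among convex bodies of given volume. It yields
$$4\alpha r\sqrt K\ \ge\ \int h\,d\gamma\ \ge\ \sqrt r\int\max_{y\in\Omega}\langle y,v\rangle\,d\gamma\ \gtrsim\ \sqrt r\,K .$$
Thus $\alpha\gtrsim\sqrt{K/r}\gtrsim K/\sqrt{K+D}$. ∎

### C.3 Proof of (b)

Let $\Pi$ be an orthogonal projection of rank at least $K/2$. Here we may take $\Pi=I$; part (c) will use another choice. For $u\sim\gamma$, define
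$$\Lambda(z)=\tfrac12\big(\mathcal G_z(\Pi,u)+\mathcal G_{-z}(\Pi,u)\big).$$
Testing in the direction of $\Pi u$ gives $R(\Lambda(\epsilon))\ge\epsilon\|\Pi u\|/2$ for $\epsilon>0$. By Lemma C.2,
$$\alpha\,[\![\Lambda(\epsilon)]\!]\gtrsim\epsilon\sqrt K.\tag{7}$$

Let $p(z)$ be the truncation of $\Lambda(z)$ to degree $d$. It is even, and $p(0)=\gamma$ has cost at most one. Since $A(\Lambda(z))\le1+|z|\|u\|$, (6) gives
$$[\![p(z)]\!]\le2+|z|\sqrt K.\tag{8}$$

Consider the odd polynomial $q(z)=(p(z)-p(0))/z$, and put $m=\max_{|z|\le1/2}[\![q(z)]\!]$. By (4),
$$[\![q(z)]\!]\le m\sinh(2d|z|).$$
Since $\sinh(1/2)<1$, either $m=0$ or the maximum is attained at some $|z|>1/(4d)$. At such a point, (8) gives $[\![q(z)]\!]\le\sqrt K+3/|z|$. Hence $m\le\sqrt K+12d$.

If $d>\sqrt K$, the claim follows from $\alpha\ge1$. Otherwise, take $\epsilon=\frac14K^{-1/4}d^{-1/2}\le1/(4d)$. Then
$$[\![\Lambda(\epsilon)]\!]\le2+\epsilon m\sinh(2d\epsilon)\le2+39\,d\epsilon^2\sqrt K\le5 .$$
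By (7), $\alpha\gtrsim K^{1/4}/\sqrt d$. ∎

### C.4 Proof of (c)

Assume $K\le D\le K^2$, so that $d\lesssim\log K$. The coefficient of $z^2$ in $\Lambda(z)$ is $\lambda_X$, where $X=\Pi(uu^\top-I)\Pi$. The following lemma shows that it is cheap for a suitable $\Pi$.

**Lemma C.3.** There is a projection $\Pi$ of rank at least $K/2$ for which $[\![\lambda_X]\!]\lesssim\sqrt{D/K}\,\log^5K$.

Assume the lemma. Bounding the coefficients of degree at least four by (4) and (8), we obtain, for $\epsilon\le1/(2d)$,
$$[\![\Lambda(\epsilon)]\!]\lesssim1+\epsilon^2\sqrt{D/K}\,\log^5K+(d\epsilon)^4\sqrt K .$$
Take $\epsilon$ to be a small constant times $\min\{(K/D)^{1/4},K^{-1/8}\}/\log^3K$. The right side is then $O(1)$, and (7) proves (c).

To prove the lemma, we use the matrix Khintchine inequality (Tropp, 2015, §4.1). For $n_1\times n_2$ matrices $A_r$ and independent standard Gaussians $\xi_r$,
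$$\mathbb E\Big\|\sum_r\xi_rA_r\Big\|^2\lesssim\log(n_1+n_2)\,\max\Big\{\Big\|\sum_rA_rA_r^\top\Big\|,\ \Big\|\sum_rA_r^\top A_r\Big\|\Big\}.\tag{9}$$

A *flattening* of a tensor is a matrix obtained by dividing its indices into two nonempty groups. Suppose that all flattenings of a four-index tensor on $\mathbb R^K$ have norm at most $\omega$. Contracting two of its indices with independent Gaussian vectors gives a matrix $C$ with
$$\mathbb E\|C\|^2\lesssim\omega^2\log^2K.\tag{10}$$
To see this, condition on the first vector and apply (9). The two terms in the maximum are squared norms of Gaussian series in the first vector. Applying (9) to these series produces squared norms of flattenings.

*Proof of Lemma C.3.*

**Step 1: choosing the subspace.** For a subspace $W\subseteq\mathbb R^K$, define a symmetric operator $\Sigma_W$ on the matrix space $W\otimes W$ by $\langle Y,\Sigma_WY\rangle=\|\lambda_Y\|_2^2$. It satisfies $0\preceq\Sigma_W\preceq I$, has rank at most $D+1$, and vanishes on antisymmetric matrices. Put
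$$\Xi(W)=\log\det(I+K^2\Sigma_W),\qquad\kappa=\frac{2(D+1)\log(1+K^2)}{K}\ge1 .$$

By compactness, some $W$ minimizes $\Xi(W)-\kappa\dim W$. Since $\Xi\ge0$ and $\Xi(\mathbb R^K)\le\kappa K/2$, we have $\dim W\ge K/2$. Let $\Pi$ project onto $W$, and put
$$P=I-(I+K^2\Sigma_W)^{-1}.$$
The inequality $x/(1+K^2x)^2\le1/(4K^2)$ gives $\|\lambda_{X-P(X)}\|_2\le\|X\|_F/(2K)$. Since $\mathbb E\|X\|_F^2\le K^2+K$,
$$[\![\lambda_{X-P(X)}]\!]\le1.\tag{11}$$

Take a unit vector $w\in W$, and let $W'=W\cap w^\perp$. The operator $\Sigma_{W'}$ is the compression of $\Sigma_W$ to $W'\otimes W'$. Let $P_0$ be the compression of $P$ to the orthogonal complement of $W'\otimes W'$ in $W\otimes W$. Minimality of $W$ and Jacobi's identity for complementary minors give
$$\kappa\ge\Xi(W)-\Xi(W')=-\log\det(I-P_0)\ge\operatorname{tr}P_0 .$$
For an orthonormal basis $(e_j)$ of $W$, the matrices $we_j^\top$ are orthonormal and lie in this complement. As $P^2\preceq P$, we obtain $\sum_j\|P(we_j^\top)\|_F^2\le\kappa$.

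Write $P(Y)_{kl}=\sum_{ij}P_{ijkl}Y_{ij}$, extending $P$ by zero outside $W\otimes W$. This tensor is symmetric in $i,j$, in $k,l$, and under exchange of the two pairs. We have thus shown that every flattening with a single index on one side has norm at most $\sqrt\kappa$.

**Step 2: splitting the tensor.** The flattening $(ki\,|\,lj)$ is a symmetric matrix. Its eigendecomposition gives
$$P(Y)=\sum_r\theta_rC_rYC_r^\top,$$
where the $C_r$ are orthonormal in the Frobenius inner product and $|\theta_r|\le\|P\|_F\le K$. By Step 1,
$$\sum_r\theta_r^2C_rC_r^\top\preceq\kappa I,\qquad\sum_r\theta_r^2C_r^\top C_r\preceq\kappa I.\tag{12}$$

Let $Q$ consist of the terms with $|\theta_r|>\sqrt\kappa$. Let $Q'$ be $Q$ with the indices $k,l$ exchanged, and put $L=P-Q-Q'$. Since $X$ is symmetric,
$$P(X)=L(X)+2Q(X).\tag{13}$$

Every flattening of $L$ has norm at most $3\sqrt\kappa$, for the following reasons.

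- By (12), the single-index flattenings of $P$, $Q$ and $Q'$ have norm at most $\sqrt\kappa$.
- The flattenings $(kl\,|\,ij)$ and $(il\,|\,kj)$ of $Q$ are $\sum\theta_rC_r\otimes C_r$ and $\sum\theta_rC_r^\top\otimes C_r$, summed over $|\theta_r|>\sqrt\kappa$. Both have norm at most $\sqrt\kappa$. This follows from (12), from $|\theta_r|\le\theta_r^2/\sqrt\kappa$, and from $\|\sum A_r\otimes B_r\|^2\le\|\sum A_rA_r^\top\|\,\|\sum B_r^\top B_r\|$.
- Hence the flattening $(kl\,|\,ij)$ of $L$ has norm at most $1+2\sqrt\kappa$.
- The flattening $(ki\,|\,lj)$ has norm at most $\sqrt\kappa$ for $P-Q$ by construction, and for $Q'$ by the second item. For $L$ it is therefore at most $2\sqrt\kappa$. The remaining flattening follows from the symmetry of $L$ in $k,l$.

**Step 3: the cost of $L$.** Let $u',u'',v'$ be independent standard Gaussians. Define
$$C_{lj}=\sum_{ik}L_{ijkl}u'_iv'_k,\qquad Y=L(u'u''^\top).$$
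Then $Cu''=Y^\top v'$. By (10), both $\mathbb E\|C\|^2$ and $\mathbb E\|Y\|^2$ are $O(\kappa\log^2K)$.

Given $(u',u'')$, define a measure $\mu_z$ as follows. Draw $v'$, then draw $v''\sim\mathcal G_z(C/\|C\|,u'')$, and assign weight $\|C\|$ to the point $(v'+v'')/\sqrt2$. Here and below, $0/0=0$. For each unit $w$,
$$\int|\langle w,v\rangle|\,d\mu_z\le\mathbb E_{v'}\big[\|C\|(|\langle w,v'\rangle|+1)+|\langle Yw,v'\rangle|\big]\le2(\mathbb E_{v'}\|C\|^2)^{1/2}+\|Y\|.$$
Thus $[\![\mu_z]\!]\lesssim\sqrt\kappa\log K$.

Conditionally on $(u',v')$, apply (5) to $v''\mapsto f((v'+v'')/\sqrt2)$. The squared norm of this function averages to $\|f\|_2^2$ over $v'$. By Cauchy–Schwarz and the computation in (6), the tail of $\mu_z$ has expected cost at most $(\mathbb E\|C\|^2)^{1/2}$.

For independent standard Gaussians $v',v''$ and $v=(v'+v'')/\sqrt2$, we have $\mathbb E[v'v''^\top\mid v]=\frac12(vv^\top-I)$. The coefficient of $z$ in $\mu_z$ is therefore
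$$f\mapsto\mathbb E_{v',v''}\big[v'^\top Yv''f(v)\big]=\lambda_Y(f).$$
By (4), $[\![\lambda_Y]\!]\lesssim d\sqrt\kappa\log K$.

Finally, set $u=(u'+u'')/\sqrt2$. Then $\mathbb E[Y\mid u]=\frac12L(X)$, and Jensen's inequality gives
$$[\![\lambda_{L(X)}]\!]\lesssim d\sqrt\kappa\log K.\tag{14}$$

**Step 4: the cost of $Q$.** Divide the terms of $Q$ into $O(\log K)$ classes. In each class, the $\theta_r$ have one sign and satisfy $s<|\theta_r|\le2s$ for some $s\ge\sqrt\kappa$. Fix a class with sum $Q_s$. Let $Z=\sum_r\sqrt{|\theta_r|}\,\xi_rC_r$, summed over this class, with Gaussians $\xi_r$ independent of $u$. By (9) and (12),
$$\mathbb E\|Z\|^2\lesssim(\kappa/s)\log K.$$

Let $B$ be the matrix with columns $\sqrt{|\theta_r|}\,C_ru$. It is a Gaussian series in $u$. Its two variance matrices in (9) are $\sum_r|\theta_r|C_rC_r^\top$ and $\operatorname{diag}(|\theta_r|)$. Since $\kappa/s\le s$, we get $\mathbb E\|B\|^2\lesssim s\log K$.

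Given $u$, define $\nu_z=\mathbb E_Z\big[\|Z\|^2\,\mathcal G_z(Z/\|Z\|,u)\big]$. Since $\mathbb E_Z\langle w,Zu\rangle^2=\|B^\top w\|^2$, Cauchy–Schwarz gives
$$A(\nu_z)\le\mathbb E\|Z\|^2+(\mathbb E\|Z\|^2)^{1/2}\|B\|.$$
Thus $[\![\nu_z]\!]\lesssim\sqrt\kappa\log K$.

By (6), the tail of $\nu_z$ has expected cost at most $\mathbb E\|Z\|^2$. By (5), its coefficient of $z^2$ is $\pm\lambda_{Q_s(X)}$. Applying (4) and summing over the classes gives
$$[\![\lambda_{Q(X)}]\!]\lesssim d^2\sqrt\kappa\log^2K.\tag{15}$$

The lemma follows from (11), (13), (14) and (15), since $d\lesssim\log K$ and $\kappa\lesssim(D/K)\log K$. ∎

## Appendix D. Proof of Proposition 4.1

Choose $\delta_1,\dots,\delta_n$ and $\zeta$ with $aR([n])<\zeta<U([n])$, where $[n]=\{1,\dots,n\}$. Let $G_i$ be a star with center label $0$ and leaf labels $1,\dots,m,m+i$. Let $H_i$ be its edge with labels $0$ and $m+i$, which occurs only in $G_i$.

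Set the sparsity level to $n$, and let $\tau$ be the step length. Put $\beta_{H_i}=\tau(\delta_i+\zeta x_i)$, with unit vectors $x_i$ chosen so that these weights are distinct and nonzero. Set all other subgraph weights to zero. The points $\sigma(h_i)$ are then distinct.

Sigmoid networks with one hidden layer form a linear space that is dense in $C^1$ on compact sets (Hornik et al., 1990). A dense linear subspace of a finite-dimensional space is the whole space, so these networks realize arbitrary values and gradients at the points $\sigma(h_i)$. Choose the logit to be zero at each point. The derivative of the cross-entropy loss is then $\pm\frac12$, and $\sigma'>0$. We can therefore choose the FFN gradients so that backpropagation returns exactly $\delta_1,\dots,\delta_n$.

IHT ranks subgraphs by $\|\beta_H/\tau-\sum_{i\in S(H)}\delta_i\|$. This score equals $\zeta$ for each of the $n$ selected subgraphs $H_i$. For every other subgraph it is at most $R([n])<\zeta$. The pruning threshold therefore equals $\zeta$ throughout the traversal.

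A rule of ratio at most $a$ prunes at each of the $m+n$ one-edge nodes. The $2^m-1$ stars whose leaves form a nonempty subset of $\{1,\dots,m\}$ have support $[n]$, as do all their ancestors. Since $U([n])>\zeta$, the rule $U$ visits all of them. ∎
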